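# An exact reduction for Gamma rewards of unknown shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Γ-UCB strategy of Geist (2015) handles Gamma rewards whose shapes are only known to be at least $a_0$. We ask whether such rewards can be turned, exactly, into exponential rewards with the same means. They can if and only if a positive lower bound $a_0$ is known. Each reward is then worth $a_0$ exponential ones, whatever its true shape. Producing $m$ of them takes $m/a_0$ rewards on average, plus an excess whose optimal worst-case order lies between $\sqrt m$ and $\sqrt{m\ln m}$. Consequently, every strategy designed for the known shape $a_0$ can be run on unknown shapes, at a lower-order cost in regret.

**Keywords:** Stochastic bandits, Gamma rewards, exact simulation, Bernoulli factories

## 1. Introduction

This paper is about stochastic bandits whose arms follow Gamma laws. We write $\Gamma(a,b)$ for the law with shape $a$ and scale $b$. Its mean is $\mu=ab$ and its Laplace transform is $(1+\lambda b)^{-a}$. With a known shape, these laws form a one-parameter exponential family, for which many strategies have sharp guarantees (Garivier and Cappé, 2011; Korda et al., 2013; Qin et al., 2025). Geist (2015) assumes only $a\ge a_0$. He points out that KL-UCB and Thompson sampling do not carry over directly, and designs a multiplicative index instead.

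For rewards in $[0,1]$, a similar obstacle is removed by replacing each reward with a Bernoulli variable of the same mean (Agrawal and Goyal, 2012). Is there such a device for Gamma rewards? It has to erase the shape while preserving the product $ab$, knowing neither factor. We construct one and determine its cost.

The closest constructions that we know need more information or produce something else. Beta thinning lowers a Gamma shape exactly, but requires its value (Neufeld et al., 2024). Huber (2017) turns Bernoulli samples into a Gamma variable whose rate is the unknown mean. Stein (1945) removes an unknown Gaussian variance by two-stage sampling, and obtains a Student variable. Our main tool is the Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005), which Dughmi et al. (2017) used for black-box reductions in mechanism design. We also borrow acceptance through an empty Poisson process from Beskos et al. (2006), and a random walk on the exponent of a coin from Huber (2016).

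## 2. Γ-Convert($m,a_0$)

Arm $i\in\{1,\dots,K\}$ has law $\Gamma(a_i,b_i)$ with $a_i\ge a_0>0$, and mean $\mu_i$. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. If $T_i(n)$ counts the pulls of arm $i$ up to time $n$, the regret is $R_n=\sum_i\Delta_i\mathbb E[T_i(n)]$. Throughout, $C$ denotes a positive constant that depends only on $a_0$ and may change between occurrences.

Consider first one arm, with i.i.d. rewards $X_1,X_2,\dots\sim\Gamma(a,b)$ and partial sums $S_n$. An **$m$-converter** is a randomized procedure that reads an almost surely finite number $\tau$ of rewards and outputs
$$Y\sim\Gamma(m,\mu)\qquad\text{for all } a\ge a_0,\ b>0 .$$
Splitting $Y$ by uniform spacings gives $m$ independent exponential variables of mean $\mu$. Sampling from known laws is free.

**Coins.** A *basic coin* takes a pair of rewards $(X,X')$ and shows heads with probability $\big(\frac{X-X'}{X+X'}\big)^2$. The ratio $X/(X+X')$ is $\mathrm{Beta}(a,a)$ and is independent of $X+X'$ (see Lukacs, 1955). So heads has probability $1/(2a+1)$, and the coin is independent of the sum of the pair.

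Set
$$\epsilon=C_0\sqrt{\tfrac{\ln m}{m}},\qquad c=(1-\epsilon)a_0,\qquad N=2\Big\lceil\tfrac{(1+\epsilon)m}{2c}\Big\rceil,\qquad r_0=\tfrac{m+1}{N}.$$
The constant $C_0\ge8$ is fixed in Lemma 5. We assume $m\ge m_0$ for a large $m_0$ depending only on $a_0$, so that in particular $m+1<Nc\le2m$. For smaller $m$, we run the procedure for $m_0$ and multiply its output by a $\mathrm{Beta}(m,m_0-m)$ variable.

For a known bounded function $w\ge0$ on $[0,c]$, a *$w$-coin* shows heads with probability $e^{-\Lambda(w)}$, where
$$\Lambda(w)=\int_0^c\frac{w(u)}{a-u}\,du .$$
Lemma 3 builds it from basic coins.

**The converter.** A *round* has three steps.

1. Draw a Poisson process of rate $N$ on $[0,c]$. Let $M$ be its $m$-th point, or $c$ if there is none, and let $J\le m$ be the number of points in $[0,M]$. Flip the coin of
$$w_{M,J}(u)=|Nu-m-1|\,\mathbb I\{u\text{ is between }r_0\text{ and }M\}+\#\{l\in\mathbb N: J<l\le m,\ l<Nu\}.$$
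Repeat this *trial* until the coin shows heads, and keep the last $(M,J)$.
2. Flip the coin of $w\equiv1$. Let $\xi=1$ on tails, which has probability $c/a$, and $\xi=0$ otherwise. Put $J'=\min(J+\xi,m)$.
3. Return $L=MS_N$ and $B\sim\mathrm{Beta}(m-J',J')$, where $B=0$ if $J'=m$ and $B=1$ if $J'=0$.

The basic coins come from the successive pairs of rewards of the round, starting with those summed in $S_N$. A round that uses $F$ basic coins therefore reads $\max(N,2F)$ rewards, and $S_N$ is independent of $(M,J,\xi)$.

Γ-Convert($m,a_0$) plays rounds on fresh rewards until one returns $B=0$. It outputs
$$Y=L_1+B_1L_2+B_1B_2L_3+\cdots .$$

**The strategy.** Let $\mathcal A$ be any strategy for arms $\Gamma(a_0,\mu_i/a_0)$. We run it on *virtual* rewards, stored in one queue per arm. When $\mathcal A$ requests arm $i$ and finds its queue empty for the $\ell$-th time, we pull arm $i$ to run Γ-Convert with $m=\lceil a_0\ell^3\rceil$. We split the output by a $\mathrm{Dirichlet}(a_0,\dots,a_0,m-a_0\ell^3)$ vector, dropping the last parameter if it is zero. The first $\ell^3$ parts, divided by $a_0$, refill the queue. Call the resulting strategy $\mathcal A^+$.

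## 3. Cost and regret

**Theorem 1 (Cost of a conversion)**

*(i) Γ-Convert($m,a_0$) is an $m$-converter, and for all $m\ge1$, $a\ge a_0$ and $b>0$,*
$$\mathbb E[\tau]\le\frac m{a_0}+C\sqrt{m\ln(2m)} .$$

*(ii) Every $m$-converter has $\mathbb E[\tau]\ge m/a_0$ at every $a\ge a_0$ and $b>0$, and its $\tau$ is unbounded.*

*(iii) For $m\ge C$, every $m$-converter has $\sup_{a\ge a_0,\,b>0}\mathbb E[\tau]\ge m/a_0+\sqrt m/C$.*

*(iv) No procedure converts exactly for all $a>0$ and $b>0$, even with infinite expected cost.*

**Theorem 2 (Regret of $\mathcal A^+$)** *Let $T_i'(n)$ and $R_n'$ be the pull counts and the regret of $\mathcal A$ on the arms $\Gamma(a_0,\mu_i/a_0)$. On any Gamma arms with the same means and with shapes $a_i\ge a_0$, the strategy $\mathcal A^+$ satisfies*
$$\mathbb E[T_i(n)]\le\mathbb E[T_i'(n)]+C\,\mathbb E[T_i'(n)]^{3/4},\qquad R_n\le R_n'+C\Big(\sum_i\Delta_i\Big)^{1/4}(R'_n)^{3/4}.$$

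The proofs rest on four lemmas and on the following result of Nacu and Peres (2005, Theorem 1 and Proposition 10). There is a procedure that turns coins of unknown bias $z\in[0,1/4]$ into a coin of bias $2z$, and its number of flips has an exponential tail, uniformly in $z$.

**Lemma 3 (Building a $w$-coin)** *Let $k=\lceil(2a_0+1)/(\epsilon a_0)\rceil$, $v=2\int_0^cw$ and $\Lambda=\Lambda(w)$. A $w$-coin can be obtained from a number $F$ of basic coins such that, for $0<\beta\le1/C$,*
$$\mathbb E[e^{\beta F/k^2}]-1\le\frac{C\beta}{k}(1+v)e^{C\beta v}\sum_{i=0}^{2k-1}e^{-i\Lambda/(12k)}.\tag{1}$$

**Proof** Fix $u\in[0,c]$, and put $q=\frac{2u+1}{2a+1}$ and $x=q^k$. Then $1-q\ge2/k$, so $x<1/4$.

Consider the following walk on the integers. With probability $\frac1{2u+2}$, it moves up. Otherwise it flips a basic coin, and moves down on heads. A down move thus has probability $\frac q{2u+2}$, and $q^{\text{position}}$ is a martingale.

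Started at $k$, the walk hits $0$ before $2k$ with probability $x/(1+x)$. Since $\frac z{1-z}=\sum_{l\ge1}2^{-l}(2z)^l$, the Nacu–Peres procedure turns a bias $z\le1/4$ into the bias $\frac z{1-z}$, again with a uniformly exponential tail. Applying this once gives a coin of bias $x$, and applying it twice gives a coin of bias $\frac x{1-x}$.

For $1\le i\le2k$ we define a *test* $(u,i)$, with success probability $\sigma_i(u)$.

- For $i\le k$, run the walk from $i$ until it hits $0$ or $k$. At $0$ the test succeeds. At $k$ it is decided by an $x$-coin. Optional stopping gives $\sigma_i=q^i$.
- For $i>k$, the test succeeds if test $(u,i-k)$ succeeds and an $\frac x{1-x}$-coin shows heads.

Put $h_i=\sigma_1+\dots+\sigma_i$. Then $h_{2k}=\frac q{1-q}=\frac{2u+1}{2(a-u)}$ and $h_k=(1-x)h_{2k}$. As $\sigma_1\ge\dots\ge\sigma_k$, we get $h_i\ge\frac i{3k}h_{2k}$ for all $i\le2k$.

Let $\omega(du)=\frac{2w(u)}{2u+1}du$, a measure of mass at most $v$, and let $\Lambda_i=\int h_i\,d\omega$. Thus $\Lambda_{2k}=\Lambda$ and $\Lambda_i\ge\frac{i\Lambda}{3k}$. At levels $i=1,\dots,2k$ in turn, draw a Poisson process of intensity $\omega$ and perform test $(u,i)$ at each of its points $u$. Return tails after the first level containing a success, and heads if there is none. Heads has probability $e^{-\Lambda}$, as required.

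To bound the cost, say that a count $F$ has *scale* $s$ if $\mathbb E[e^{F/(Cs)}]\le2$. We use three facts.

(a) By Jensen's inequality, scale $s$ implies $\mathbb E[e^{\lambda F}]-1\le C\lambda s$ for $0\le\lambda\le1/(Cs)$.

(b) If the exit time $T$ of a Markov chain has mean at most $s$ from every state, then $\mathbb E[e^{\lambda T}]-1\le2\lambda\mathbb E[T]$ for $0\le\lambda\le1/(2s)$. Indeed, $e^{\lambda T}-1\le\lambda\sum_{t<T}e^{\lambda(T-t)}$. After truncating $T$, the Markov property first bounds $\mathbb E[e^{\lambda T}]$ by $2$ from every state, and then gives the claim.

(c) Suppose that a subroutine of scale $s$ is called $H$ times, where $H$ is a stopping time with a uniformly exponential tail. Then the total cost $F$ has scale $s$. Indeed, if $\varphi$ is the moment generating function of one call, Cauchy–Schwarz and Wald's martingale give $\mathbb E[e^{\lambda F}]\le\mathbb E[\varphi(2\lambda)^H]^{1/2}$.

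The walk has drift $\frac{1-q}{2u+2}$, so all the exit times above have mean at most $Ck/(1-q)\le Ck^2$. By (b) and (c), every test and both auxiliary coins have scale $k/(1-q)$.

For $i\le k$ we can say more. The walk exits at $k$ with probability $\frac{1-q^i}{1-x}$, and only then is an $x$-coin needed. By Wald's identity, its mean exit time is at most $Ck\frac{1-q^i}{1-q}=Ck(1+h_{i-1})$. For $i>k$, we have $1+h_{i-1}\ge\frac3{4(1-q)}$. Hence, with $\lambda=\beta/k^2$, the cost $F_{u,i}$ of any test satisfies
$$\mathbb E[e^{\lambda F_{u,i}}]-1\le\frac{C\beta}k(1+h_{i-1}(u)).$$

Let $\Phi_i$ be the $\omega$-integral of the left side, so that $\Phi_i\le\frac{C\beta}k(v+\Lambda_{i-1})$. By the exponential formula for Poisson processes, the cost $F_i$ of level $i$ satisfies
$$\mathbb E[e^{\lambda F_i}]=e^{\Phi_i},\qquad\mathbb E[e^{\lambda F_i};\text{ no success}]\le e^{\Phi_i-(\Lambda_i-\Lambda_{i-1})}.$$
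Telescoping over the levels reached, and using $e^{\Phi}-1\le\Phi e^{\Phi}$, we obtain for small $\beta$
$$\mathbb E[e^{\lambda F}]-1\le\sum_{i=1}^{2k}\Phi_i\,e^{\Phi_1+\dots+\Phi_i-\Lambda_{i-1}}\le\frac{C\beta}k\sum_{i=0}^{2k-1}(v+\Lambda_i)e^{C\beta v-\Lambda_i/2}.$$
Finally, $(v+\Lambda_i)e^{-\Lambda_i/2}\le2(1+v)e^{-\Lambda_i/4}$, which gives (1). ■

The next lemma shows that a round preserves the target law.

**Lemma 4 (A multiplicative identity)** *If $(L,B)$ is the result of a round and $Y'\sim\Gamma(m,\mu)$ is independent of it, then $L+BY'\sim\Gamma(m,\mu)$.*

**Proof** Put $\nu=Na>m+1$ and $p=c/a$. Let $f$ be the $\mathrm{Beta}(m,\nu-m)$ density, and let $f_j(y)=\binom{\nu-1}jy^j(1-y)^{\nu-1-j}$, where $\nu$ need not be an integer. For $0\le y<1$,
$$\int_0^yf+\sum_{j=0}^{m-1}f_j(y)=1,\tag{2}$$
because the left side equals $1$ at $y=0$ and its derivative telescopes to zero.

By (2), we can define a law $P$ for $(M,J)$ as follows. It has density $f(r/a)/a$ at $(r,m)$ for $r<c$, and mass $f_j(p)$ at $(c,j)$ for $j<m$. We claim that step 1 samples $P$.

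The proposal in step 1 has density $N^mr^{m-1}e^{-Nr}/(m-1)!$ and masses $e^{-Nc}(Nc)^j/j!$. Let $D(r,j)$ be the ratio of $P$ to the proposal. Direct computation gives
$$\frac{d}{dr}\ln D(r,m)=-\frac{Nr-m-1}{a-r},$$
and, for $1\le l\le m$,
$$\frac{D(c,l-1)}{D(c,l)}=\frac{a-c}{a-l/N}=\exp\Big(-\int_{l/N}^c\frac{du}{a-u}\Big).$$
Therefore $D(M,J)=D(r_0,m)\,e^{-\Lambda(w_{M,J})}$, and step 1 is rejection sampling from $P$.

Now $S_N\sim\Gamma(\nu,b)$, the variable $BY'$ is $\Gamma(m-J',\mu)$ given $J'$, and $\mathbb E[(1+\lambda)^\xi]=1+\lambda p$. So, for $\lambda>0$,
$$(1+\lambda)^m\,\mathbb E[e^{-\lambda(L+BY')/\mu}]=\int_0^p\frac{(1+\lambda)^mf(y)}{(1+\lambda y)^\nu}\,dy+\sum_{j<m}\frac{(1+\lambda)^jf_j(p)}{(1+\lambda p)^{\nu-1}}.$$
Substitute $\tilde y=\frac{(1+\lambda)y}{1+\lambda y}$, for which $1-\tilde y=\frac{1-y}{1+\lambda y}$. The right side becomes $\int_0^{\tilde p}f+\sum_{j<m}f_j(\tilde p)$, which is $1$ by (2). ■

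We next check that the $N/2$ pairs summed in $S_N$ almost always supply all the coins.

**Lemma 5 (Cost of a round)** *For a suitable $C_0$, a round reads at most $N+C$ rewards on average, and $P(B\ne0)\le Cm^{-3/4}$.*

**Proof** The constants below do not depend on $C_0$, although $m_0$ does. Consider the proposal $(M,J)$ of one trial, with its values $v$ and $\Lambda$, and let $G=|NM-J|$. Integrating $w_{M,J}$ gives $v\le(G+1)^2/N$. Since $G\le Nc\le2m$, Bernstein's maximal inequality for the Poisson process gives $P(G\ge y)\le2e^{-y^2/(6m)}$. We can thus fix $\beta_1\in(0,\frac1{4a_0}]$ such that $\mathbb E[e^{2\beta_1v}]\le C$.

Call the proposal *regular* if $J=m$ and $|M-r_0|\le\epsilon a_0/2$. An irregular proposal has $G\ge\epsilon m/3$, so it occurs with probability at most $2m^{-C_0^2/54}\le2/m$.

Put $\gamma=a-r_0\ge\epsilon a_0$ and $z=\sqrt N(M-r_0)$. For a regular proposal, $a-u$ lies in $[\gamma/2,3\gamma/2]$ on the support of $w_{M,J}$. Hence
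$$v=z^2,\qquad\frac{z^2}{3\gamma}\le\Lambda\le\frac{z^2}\gamma .$$
By Stirling's formula, the density of $z$ is at most $Ce^{-z^2/(2a_0)}$ on the regular range, and at least $1/C$ on $[-1,1]$. The acceptance probability $\eta=\mathbb E[e^{-\Lambda}]$ therefore satisfies
$$\eta\ge\min(1,\sqrt\gamma)/C\ge\sqrt\epsilon/C\ge m^{-1/4}/C .$$
Treating irregular proposals by Cauchy–Schwarz, we also get, for $0<\theta\le1$,
$$\mathbb E[e^{\beta_1v-\theta\Lambda}]\le C\min\big(1,\sqrt{\gamma/\theta}\big)+Cm^{-1/2}\le C\eta/\sqrt\theta .$$

Now average (1) over the proposal. For small $\beta$ and $\lambda=\beta/k^2$, the cost $F_1$ of a trial satisfies
$$\mathbb E[e^{\lambda F_1}]-1\le\frac{C\beta}k\Big(1+\eta\sum_{i=1}^{2k-1}\sqrt{k/i}\Big)\le C\beta\eta ,$$
where we used $1/k\le\epsilon\le C\eta$. Fix $\beta$ so small that this is at most $\eta/2$, and that the bound (1) is at most $1$ for $w\equiv1$. The exponential moment of the cost of step 1 is then
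$$\frac{\mathbb E[e^{\lambda F_1};\text{ accepted}]}{1-\mathbb E[e^{\lambda F_1};\text{ rejected}]}\le\frac{3\eta/2}{\eta/2}=3 .$$
So the number $F$ of basic coins in the round has $\mathbb E[e^{\lambda F}]\le6$, and
$$\mathbb E[(F-N/2)_+]\le\frac6\lambda e^{-\lambda N/2}\le Cm^{1-C_0^2/C}.$$
We choose $C_0$ so that this is bounded. Lastly, $B\neq0$ requires the accepted proposal to be irregular, which has probability at most $2/(m\eta)\le Cm^{-3/4}$. ■

The lower bounds start from a constraint that holds on every run.

**Lemma 6 (A pathwise bound)** *Suppose that, for one shape $a'$ and all small $b$, a procedure outputs $Y\sim\Gamma(m,a'b)$ on $\Gamma(a',b)$ rewards. Then, under every Gamma law, $Y\le a'S_\tau$ almost surely on $\{\tau<\infty\}$.*

**Proof** Take rationals $s,y>0$ with $y>a's$, and let $E=\{\tau=n,\ S_n\le s,\ Y>y\}$. For $b<1$, the likelihood ratio of $n$ rewards between $(a',b)$ and $(a',1)$ is $b^{-a'n}e^{-(1/b-1)S_n}$. This is at least $e^{-s/b}$ on $E$. So, as $b\to0$,
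$$e^{-s/b}P_{a',1}(E)\le P_{a',b}(Y>y)=e^{-(1+o(1))y/(a'b)} .$$
This forces $P_{a',1}(E)=0$. All Gamma laws of $n$ rewards have the same null sets, and a countable union over $(n,s,y)$ concludes. ■

**Proof [Theorem 1]** *(i)* Iterating Lemma 4 shows that $L_1+\dots+B_1\cdots B_{r-1}L_r+B_1\cdots B_rY'$ is $\Gamma(m,\mu)$ for every $r$. By Lemma 5, this variable equals $Y$ with probability tending to one as $r\to\infty$. Wald's identity gives
$$\mathbb E[\tau]\le\frac{N+C}{1-Cm^{-3/4}}\le\frac m{a_0}+C\epsilon m .$$
The finitely many $m<m_0$ only affect the constant.

*(ii) and (iv)* Lemma 6 gives $Y\le a_0S_\tau$, so $m\mu\le a_0\mu\,\mathbb E[\tau]$. If $\tau$ were bounded by $n$, then $Y\le a_0S_n$ would give $P(Y>y)\le e^{-(1+o(1))y/(a_0b)}$, a tail that is too light when $a>a_0$. If the procedure were exact for all shapes, letting $a'\to0$ in Lemma 6 would give $Y=0$.

*(iii)* Otherwise there are converters, along a sequence $m\to\infty$, with $s:=a_0\sup\mathbb E[\tau]-m=o(\sqrt m)$. Take $\mu=1$, and put
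$$\kappa=\frac{a_0}a,\qquad V=a_0(S_\tau-\tau),\qquad W=Y-m,\qquad Z=V-W .$$
We show that $Z$ is small at the shape $a_0$, hence also at a nearby shape, and that this is incompatible with the law of $Y$.

Changing the mean to $1/\theta$ at fixed shape has likelihood ratio $Q_\theta=\theta^{a\tau}e^{-a(\theta-1)S_\tau}$. Exactness means that $\mathbb E[Q_\theta\mid Y]=\theta^me^{-(\theta-1)Y}$. The map $\theta\mapsto Q_\theta$ is differentiable in $L^1$ at $\theta=1$, since it is differentiable pointwise and
$$\mathbb E[(\sqrt{Q_\theta}-1)^2]\le\mathbb E[-\ln Q_\theta]=a(\theta-1-\ln\theta)\,\mathbb E[\tau]=O((\theta-1)^2).$$
Differentiating gives $\mathbb E[V\mid Y]=\kappa W$. Wald's second identity gives $\mathbb E[V^2]=\kappa a_0\mathbb E[\tau]$, and $\mathbb E[W^2]=m$. Hence
$$\mathbb E[Z^2]\le(1-\kappa)m+s.\tag{3}$$

Let $\delta=m^{-1/2}$, and let $\mathbb E_j$ refer to the shape $a_0(1+j\delta)$, for $j=0,1,2$. The Gamma laws of mean one form an exponential family with natural parameter $a$. So the density of a reward for $j=1$ is $e^{O(\delta^2)}$ times the geometric mean of the other two densities. On the event $E=\{a_0\tau\le2m\}$, Cauchy–Schwarz and (3) then give
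$$\mathbb E_1[Z^2;E]\le C\sqrt{\mathbb E_0[Z^2]\,\mathbb E_2[Z^2]}\le C\sqrt{s(2\sqrt m+s)}=o(\sqrt m).\tag{4}$$

From now on we work with $j=1$, so $1/\kappa=1+\delta$. We have $a_0\tau-m=(a_0S_\tau-Y)-Z$. The first term is nonnegative by Lemma 6 and has mean at most $s$. With (3), this yields
$$\mathbb E|a_0\tau-m|=o(\sqrt m),\qquad P(E^c)=o(\delta).\tag{5}$$

Let $\psi=-\mathrm i\kappa\delta-\ln(1-\mathrm i\kappa\delta)$, so that $m\psi\to-1/2$ and $\mathbb E[e^{\mathrm i\delta\kappa W}]=e^{m\psi}$. The process $\exp(\mathrm i\delta a_0(S_t-t)-at\psi)$ is a martingale. Stop it at $\tau'=\min(\tau,\lfloor2m/a_0\rfloor)$, and note that $e^{-a\tau'\psi}=e^{-m\psi/\kappa}+O(|a_0\tau-m|/m)$. By (5), $\mathbb E[e^{\mathrm i\delta V}]=e^{(1+\delta)m\psi}+o(\delta)$. Therefore
$$\big|\mathbb E[e^{\mathrm i\delta V}]-\mathbb E[e^{\mathrm i\delta\kappa W}]\big|=\big(\tfrac12e^{-1/2}+o(1)\big)\delta.\tag{6}$$

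On the other hand, $\zeta=V-\kappa W=Z+(1-\kappa)W$ has conditional mean zero given $Y$, and $(1-\kappa)^2\mathbb E[W^2]\le1$. Since $|e^{\mathrm iy}-1-\mathrm iy|\le\min(y^2/2,2|y|)$, the left side of (6) is at most
$$\tfrac12\delta^2\,\mathbb E[\zeta^2;E]+2\delta\sqrt{P(E^c)\,\mathbb E[\zeta^2]} .$$
This is $o(\delta)$ by (3), (4) and (5), contradicting (6). ■

**Proof [Theorem 2]** By Theorem 1 and Dirichlet splitting, the virtual rewards of arm $i$ are i.i.d. $\Gamma(a_0,\mu_i/a_0)$, independently across arms. So $\mathcal A$ behaves exactly as on the known-shape problem. The $\ell$-th batch of an arm takes at least $\ell^3$ pulls, and at most $\ell^3+C\ell^2$ on average. By the first of these bounds, the first $n$ real pulls all serve the first $n$ requests of $\mathcal A$.

Let $H$ be the number of batches of arm $i$ opened by these $n$ requests. The event $\{H\ge\ell\}$ is decided before batch $\ell$ starts, so it is independent of the cost of that batch. Also $\sum_{\ell<H}\ell^3\le T_i'(n)$, and $H=0$ if $T_i'(n)=0$. This gives $H\le3T_i'(n)^{1/4}$. Hence
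$$\mathbb E[T_i(n)]\le\mathbb E\Big[\sum_{\ell\le H}(\ell^3+C\ell^2)\Big]\le\mathbb E[T_i'(n)]+C\,\mathbb E[H^3].$$
Jensen's inequality gives the first claim. Multiplying by $\Delta_i$, summing and applying Hölder's inequality gives the second. ■

**Remark 7 (Other objectives)** *The bound on pull counts uses nothing about regret. If $\mathcal A$ stops and recommends an arm, then $\mathcal A^+$ has exactly the same error probability, and the same proof bounds its expected numbers of pulls.*

## 4. Discussion

Table 1 compares asymptotic guarantees for unknown shapes $a_i\ge a_0$. Here $\rho_i=\mu_i/\mu_*$, and $g(\rho)=\rho^{-2}\big(3\rho+1-(\rho+1)\sqrt{1+4\rho-\rho^2}\big)$ is the function in Geist's bound. The last column applies Theorem 2 to Thompson sampling with the Jeffreys prior, which attains the Lai–Robbins constant when the shape is known (Korda et al., 2013, Theorem 1).

| | Γ-UCB($\alpha>2$, $a_0$) | (Thompson sampling)$^+$ |
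|---|---|---|
| bound on $\limsup\frac{R_n}{\mu_*\ln n}$ | $\sum_{\rho_i<1}\frac{\alpha(1-\rho_i)}{a_0\,g(\rho_i)}$ | $\sum_{\rho_i<1}\frac{1-\rho_i}{a_0(\rho_i-1-\ln\rho_i)}$ |

Table 1: Regret bounds for unknown shapes.

The ratio of corresponding terms tends to $4\alpha$ as $\rho_i\to1$. No bound for a consistent strategy that involves only $a_0$ and the means can improve on the last column, since the instances with all $a_i=a_0$ are allowed (Lai and Robbins, 1985). The reduction does discard the benefit of larger shapes. When $a_i>a_0$, the lower bound of Burnetas and Katehakis (1996) is smaller, and we do not claim to reach it.

For a particular index, one could try to redo the known-shape analysis with Chernoff bounds. Theorem 2 applies to all strategies at once, including optimal ones that have no explicit description. For instance, let $\mathcal V_n$ and $\mathcal V_n^+$ be the minimax values of $R_n/\mu_*$ for the known shape $a_0$ and for unknown shapes at least $a_0$. Then
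$$\mathcal V_n\le\mathcal V_n^+\le\mathcal V_n+CK^{1/4}\mathcal V_n^{3/4}.$$
The two values thus agree to first order, constant included, whenever $\mathcal V_n/K\to\infty$.

Geist contrasts his assumption with that of $(\alpha,\psi)$-UCB, which needs upper bounds on shapes and scales. Lemma 6 uses only small scales, so Theorem 1(iv) remains true when both upper bounds are known. The lower bound on the shape is what makes conversion possible.

He also asks about other reward laws. His proof applies to the class $\mathcal G$ of positive rewards such that $\mathbb E[e^{\lambda X/\mu}]\le(1-\lambda/a_0)^{-a_0}$ for all $\lambda<a_0$. These inequalities are not enough for Theorem 1.

**Proposition 8** *A procedure that outputs an exponential variable of mean $\mu$ for every law in $\mathcal G$ has $\mathbb E[\tau]=\infty$ at every $\Gamma(a,b)$ with $a>a_0$.*

**Proof** Fix $x>\mu$, and replace each $\Gamma(a,b)$ reward by $x$ independently with probability $\eta$. The new mean is $\mu_\eta=\mu+\eta(x-\mu)$. Let $\varphi_\eta$ be the moment generating function of the new reward divided by $\mu_\eta$, and let $\varphi_*(\lambda)=(1-\lambda/a_0)^{-a_0}$.

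We first check that the new law is in $\mathcal G$ for small $\eta$. If $\mu_\eta\le2\mu$ and $\lambda<0$, then $\varphi_\eta(\lambda)\le\max\{(1-\frac\lambda{2a})^{-a},e^\lambda\}$. This is below $\varphi_*(\lambda)$ for all $\lambda$ smaller than some $\lambda_0<0$. On $[\lambda_0,a_0)$, the function $(\varphi_*-\varphi_0)/\lambda^2$ is bounded below by a positive constant. Moreover, $(\varphi_\eta-\varphi_0)/\lambda^2\to0$ uniformly there, because the two functions agree to first order at $0$ and $\varphi_\eta''\to\varphi_0''$ uniformly. So $\varphi_\eta\le\varphi_*$ for small $\eta$.

The replacement affects a run with probability at most $\eta\,\mathbb E[\tau]$. It changes $P(Y>\mu)$ from $e^{-1}$ to $e^{-\mu/\mu_\eta}$. Dividing by $\eta$ and letting $\eta\to0$ gives $\mathbb E[\tau]\ge\frac{x-\mu}{e\mu}$, and $x$ is arbitrary. ■

## 5. Examples

We give two worked examples rather than simulations. The constants in Theorem 1 have not been optimized, and we make no claim about short horizons.

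Take the means $\{1,2,3,4,5\}$ of Geist's first experiment, but let each arm have its own unknown shape $a_i\ge1$. The leading term of the Γ-UCB bound is about $296\,\alpha\ln n$, with $\alpha>2$. Thompson sampling for exponential rewards, run through Γ-Convert, has a bound whose leading term is about $76\ln n$.

The converter also yields an exact counterpart of Geist's multiplicative confidence bound. If $y_-<y_+$ are the quantiles of $\Gamma(m,1)$ at levels $\delta/2$ and $1-\delta/2$, then for every $a\ge a_0$ and $b>0$,
$$P\big(Y/y_+\le\mu\le Y/y_-\big)=1-\delta .$$
The ratio of the endpoints is fixed before sampling. For two arms with unrelated shapes at least $a_0$, the variable $(Y_1/Y_2)/(\mu_1/\mu_2)$ has exactly the Fisher law $F(2m,2m)$. By comparison, the usual fixed-sample procedures for a Gamma mean rely on approximations (see Fraser et al., 1997).

## 6. Conclusion

A known positive lower bound on the shape is necessary and sufficient for turning Gamma rewards into exponential rewards of the same mean. The optimal rate is $a_0$ outputs per reward, and the worst-case excess cost is of order $\sqrt m$ up to a factor $\sqrt{\ln m}$. Every known-shape strategy therefore extends to Geist's setting with a lower-order loss.

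We have not determined whether the factor $\sqrt{\ln m}$ is needed. The exponent $3/4$ in Theorem 2 comes from batching, and a converter that releases its outputs one at a time might lower it.

## References

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

A. Beskos, O. Papaspiliopoulos, and G. O. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12, 2006.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17, 1996.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

D. A. S. Fraser, N. Reid, and A. Wong. Simple and accurate inference for the mean of the Gamma model. *Canadian Journal of Statistics*, 25, 1997.

A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.

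M. Geist. A multiplicative UCB strategy for Gamma rewards. *European Workshop on Reinforcement Learning*, 2015.

M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25, 2016.

M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 50, 2017.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

N. Korda, E. Kaufmann, and R. Munos. Thompson sampling for 1-dimensional exponential family bandits. *NIPS*, 2013.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

E. Lukacs. A characterization of the Gamma distribution. *Annals of Mathematical Statistics*, 26, 1955.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

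A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten. Data thinning for convolution-closed distributions. *Journal of Machine Learning Research*, 25, 2024.

H. Qin, K.-S. Jun, and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using Exponential Kullback-Leibler Maillard Sampling. arXiv:2502.14379, 2025.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 1945.
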